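\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}

\title{NP-Hardness of Approximating $k$-means beyond $1+1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
In the $k$-means problem, $k$ centers are to be placed anywhere in $\mathbb{R}^d$ so that the total squared distance from $n$ given points to their nearest centers is as small as possible. The best published hardness factor is $1.07$, and the Johnson Coverage Hypothesis would raise it to $1+1/e\approx 1.368$. We prove NP-hardness for the factor $1.393$, already in dimension $O(\log n)$. The proof is a deterministic polynomial-time reduction from the recent Unique Games Theorem.
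\end{abstract}

An instance of the \emph{$k$-means problem} is a finite set $P\subset\mathbb{R}^d$ together with an integer $k$. A solution is a choice of centers $z_1,\dots,z_k\in\mathbb{R}^d$, and its cost is
\[
\sum_{x\in P}\ \min_{1\le i\le k}\|x-z_i\|^2 .
\]
Minimizing the cost is NP-hard for $k=2$~\cite{ADHP09} and for $d=2$~\cite{MNV12}. There are approximation schemes for fixed $k$, e.g.~\cite{FL11}, and Karthik and Minzer~\cite{KM26} give conditional lower bounds on their running time. When $k$ and $d$ are both part of the input, the ratio $9+\eps$ of local search~\cite{KMNPSW04} has been lowered in several steps to $3+\ln 2+\eps$~\cite{ACC26}.

The hardness results all come from covering problems. Awasthi et al.~\cite{ACKS15} ruled out an approximation scheme by turning each edge of a graph into a point that is close to the vectors of its two endpoints. Lee, Schmidt and Wright~\cite{LSW17} applied this map to graphs of degree four and obtained the factor $1.0013$. Cohen-Addad and Karthik~\cite{CK19} reached $1.07$ under Khot's Unique Games Conjecture~\cite{K02}, which has since been proved~\cite{O26}. Cohen-Addad, Karthik and Lee~\cite{CKL22} obtained $1.06$ without it, by a randomized reduction. They also proposed the Johnson Coverage Hypothesis and showed that a dense form of it gives every factor below $1+1/e$.

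In that last reduction, a $1/e$ fraction of the points stays uncovered, and an uncovered point pays twice as much as a covered one. The fraction cannot be increased, because of the greedy algorithm for coverage. To go further we make uncovered points more expensive. We use a $12$-uniform hypergraph whose vertices are words, whose edges lie on axis-parallel lines, and which has at most twelve vertices on any line. The points are the centroids of the edges. A point that has no center near any of its vertices then pays about three times as much as a covered one. A center may be placed between several vertices, but we show that it can only be of limited use to them in total.

The main difficulty is to give a hard hypergraph this geometry without a superpolynomial increase in size. Our key step is an elementary construction (Lemma~\ref{lem:cells}) that moves a unique game onto a set of words of \emph{constant} length, in which every low-dimensional subcube has constant size. After that, all remaining steps involve only constant-size objects, and so they can be carried out deterministically in polynomial time.

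Several tools come from earlier work. The passage from coverage to clustering follows the pattern of~\cite{ACKS15,LSW17,CK19,CKL22}. The long code test is that of Austrin and Mossel~\cite{AM09}, with the decoding of~\cite{KKMO07}. The sampling step adapts the transference method of Conlon and Gowers~\cite{CG16}; see also~\cite{BHHS11} for subsampling of constraint satisfaction problems.

\section{Main Result}
We prove the following.
\begin{theorem}\label{thm:main}
Approximating $k$-means within a factor $1.393$ is NP-hard under deterministic polynomial-time reductions, even for $n$ points in dimension $O(\log n)$.
\end{theorem}

A \emph{translation game} over $\Gamma=\mathbb{F}_2^s$ is a bipartite multigraph without isolated vertices, with a constant $c_{uv}\in\Gamma$ for every adjacent pair $u,v$. A labeling $\sigma$ of the vertices by $\Gamma$ satisfies an edge $uv$ if $\sigma(u)+\sigma(v)=c_{uv}$. The \emph{value} of the game is the largest fraction of edges that one labeling satisfies. Our only source of hardness is the Unique Games Theorem, which is available as a preprint with a Lean formalization~\cite{O26}. We use it for bounded degree.

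\begin{theorem}[\cite{O26}, see also Appendix~\ref{app:degree}]\label{thm:ug}
For every $\gamma>0$ there is a $\Delta$ such that for every $\eta>0$ there is a $\Gamma$ for which the following two cases are NP-hard to tell apart, given a translation game over $\Gamma$ of maximum degree at most $\Delta$.
\begin{itemize}
\item The value is at least $1-\eta$.
\item The value is at most $\gamma$.
\end{itemize}
\end{theorem}

Throughout, $q:=12$. An \emph{$L$-subcube} of $\Sigma^R$ is a set of words obtained by fixing all but at most $L$ coordinates. A \emph{line in direction $l$} is obtained by fixing all coordinates except the $l$th. In Section~\ref{sec:hyper} we derive the following from Theorem~\ref{thm:ug}.

\begin{theorem}\label{thm:hyper}
For every $\eps>0$ and every even $L\ge2$ there is a constant $R$ with the following property. Consider hypergraphs $(V,E)$ with $V\subseteq\Sigma^R$, where $\Sigma$ is part of the input and each edge consists of $q$ words on a common line. The edges have weights $w(e)\ge0$ with sum at most $1$ and a polynomially bounded common denominator. Suppose that
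\begin{enumerate}
\item[(a)] every line contains at most $q$ words of $V$,
\item[(b)] every $L$-subcube contains at most $(q-\frac12)L+q$ words of $V$, and
\item[(c)] $w(e)\le\eps/|V|$ for every edge $e$.
\end{enumerate}
For such hypergraphs, the following two cases are NP-hard to tell apart.
\begin{itemize}
\item \textup{(Yes)} There is a set $S\subseteq V$ with $|S|\le(\frac1{11}+\eps)|V|$ such that the edges disjoint from $S$ have total weight at most $\eps$, and every word of $V$ is within Hamming distance $1$ of $S$.
\item \textup{(No)} For every $U\subseteq V$, the edges inside $U$ have total weight at least $(|U|/|V|)^q-\eps$.
\end{itemize}
\end{theorem}

Fix a small rational $\eps\le1/25$, and put $n_0:=\lceil3/\eps^2\rceil+1$ and $L:=2q(n_0+2)$. Take a hypergraph from Theorem~\ref{thm:hyper} for this $L$, with $\eps/(qL)^q$ in place of $\eps$. Write $b_a$, $a\in\Sigma$, for the standard basis of $\mathbb{R}^\Sigma$, and represent a word $v$ by $b_v:=(b_{v_1},\dots,b_{v_R})$. The $k$-means instance has $k:=\lfloor(\frac1{11}+\eps)|V|\rfloor$ and, for each $e\in E$, the point
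\[
x_e:=\frac1q\sum_{v\in e}b_v\qquad\text{with weight }w(e).
\]
Appendix~\ref{app:dim} removes the weights and lowers the dimension. Note that $\|x_e-b_v\|^2=11/12$ for $v\in e$. All $x_e$ lie in the convex set $\mathcal{Z}$ of tuples $z=(\mu_1,\dots,\mu_R)$ of probability vectors on $\Sigma$. Projecting a center onto $\mathcal{Z}$ does not increase its distance to any point of $\mathcal{Z}$, so we only consider centers in $\mathcal{Z}$.

The analysis needs a measure of how useful a center is to a vertex at squared distance $\delta$. Let $\kappa:=61/4320$ and
\[
h(\delta):=\frac{\sqrt{\xi^2+4\kappa}-\xi}{2}\quad\text{where }\xi=\delta-1+q\kappa,
\qquad
W(\delta):=\max\Big\{h(\delta)-\frac1{72},\,0\Big\}.
\]
Equivalently, $h=h(\delta)$ is the positive solution of $\delta=\frac{299}{360}-h+\kappa/h$. The function $h$ is convex and decreasing, and
\[
h(0)=\tfrac{61}{72},\qquad h(\tfrac{11}{12})=\tfrac1{12},\qquad h(\tfrac{11}{6})=\tfrac1{72},\qquad
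\omega:=-h'=\frac{h^2}{h^2+\kappa}.
\]
So $W$ is convex and nonincreasing, $W(0)=5/6$, and $W(\delta)=0$ exactly when $\delta\ge\theta:=11/6$. The next lemma says that, measured by $W$, no center does more for $V$ than a center placed on a vertex does for that one vertex. We prove it in Section~\ref{sec:center}.

\begin{lemma}\label{lem:center}
Let $|\Sigma|\ge q$, and let $V\subseteq\Sigma^R$ have at most $q$ words on every line. Then $\sum_{v\in V}W(\|b_v-z\|^2)\le5/6$ for every $z\in\mathcal{Z}$.
\end{lemma}

\subsection{Completeness}
\begin{lemma}
In the Yes case, some solution has cost at most $\frac{11}{12}+6\eps$.
\end{lemma}
\begin{proof}
Place a center at $b_v$ for each $v\in S$. If $e$ meets $S$, then $x_e$ pays at most $11/12$. Otherwise, $x_e$ is within distance $1$ of $b_v$ for any $v\in e$, and $b_v$ is within distance $\sqrt2$ of a center. So $x_e$ pays less than $6$, and these points have total weight at most $\eps$.
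\end{proof}

\subsection{Soundness}
\begin{lemma}\label{lem:sound}
In the No case, every solution has cost at least $\frac{11}{12}+0.3603-O(\eps)$.
\end{lemma}
\begin{proof}
We first show that a center can get close to many points only by getting close to their vertices.

\begin{claim}\label{cl:round}
For each $z\in\mathcal{Z}$, all but at most $(qL)^q$ edges $e$ satisfy
\begin{equation}\label{eq:round}
\|x_e-z\|^2\ge\tfrac{11}{12}-2\eps+\min\Big\{\theta,\ \min_{v\in e}\|b_v-z\|^2\Big\}.
\end{equation}
\end{claim}
\begin{proof}
Let $z=(\mu_1,\dots,\mu_R)$. Call a coordinate $j$ \emph{sharp} if some symbol $a_j$ has $\mu_j(a_j)\ge1-\eps$. Let $e$ be an edge in direction $l$ that violates~\eqref{eq:round}, so that $\|x_e-z\|^2<11/4$. Each coordinate $j\ne l$ that is not sharp contributes at least $\eps^2$ to $\|x_e-z\|^2$. Hence at most $n_0$ coordinates are not sharp.

Let $A$ be the set of the $q$ symbols that $e$ uses in coordinate $l$. If $l$ were sharp and $a_l\in A$, then the word $v\in e$ with $v_l=a_l$ would satisfy
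\[
\|x_e-z\|^2-\|b_v-z\|^2=\frac1q-\frac{2\mu_l(A)}q-1+2\mu_l(a_l)\ge\frac{11}{12}-2\eps,
\]
and~\eqref{eq:round} would hold. So in each sharp coordinate $j$, either all words of $e$ have the symbol $a_j$ or none has. In the second case we say that $e$ \emph{deviates} at $j$. A deviation contributes at least $2(1-\eps)^2$ to $\|x_e-z\|^2$ if $j\ne l$, and at least $(1-\eps)^2$ if $j=l$. Since $3(1-\eps)^2>11/4$, the edge deviates at most once.

Suppose that violating edges deviate at $L-n_0$ different coordinates, and pick one edge for each. These edges are pairwise disjoint and lie in one $L$-subcube. They contain $q(L-n_0)>(q-\frac12)L+q$ words, contrary to~(b). Thus fewer than $L-n_0$ coordinates occur, and all violating edges lie in a single $L$-subcube. By~(b) it contains at most $qL$ words of $V$, and so at most $(qL)^q$ edges.
\end{proof}

Now fix $k$ centers. Let $\delta(v)$ be the squared distance from $b_v$ to the nearest one, and let $u(s)$ be the fraction of $v\in V$ with $\delta(v)>s$. By Claim~\ref{cl:round}, property~(c) and $k\le|V|$, the edges that violate~\eqref{eq:round} for some center have total weight at most $\eps$. All edges together have weight at least $1-\eps$. So the cost is at least
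\[
\frac{11}{12}+\int_0^\theta w\big(\{e:\delta(v)>s\text{ for all }v\in e\}\big)\,ds-O(\eps)
\ \ge\ \frac{11}{12}+\int_0^\theta u(s)^{12}\,ds-O(\eps),
\]
where the inequality applies the No case to the sets $\{v:\delta(v)>s\}$. Summing Lemma~\ref{lem:center} over the centers gives
\[
\int_0^\theta\omega(s)(1-u(s))\,ds=\frac1{|V|}\sum_{v\in V}W(\delta(v))\le\frac56\Big(\frac1{11}+\eps\Big).
\]
Since $\int_0^\theta\omega=5/6$, we get $\int_0^\theta\omega u\ge25/33-\eps$. Appendix~\ref{app:int} shows that $I:=\int_0^\theta\omega^{12/11}<0.81052$. By H\"older's inequality,
\[
\int_0^\theta u^{12}\ge\frac{(25/33-\eps)^{12}}{I^{11}}\ge0.3603-O(\eps).\qedhere
\]
\end{proof}

By the two lemmas, deciding which of the following holds is NP-hard.
\begin{itemize}
\item The optimal cost is at most $\frac{11}{12}+6\eps$.
\item The optimal cost is at least $\frac{11}{12}+0.3603-O(\eps)$.
\end{itemize}
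The constant in $O(\eps)$ is absolute. As $\eps\to0$, the ratio of the two bounds tends to
\[
1+\frac{12}{11}\cdot0.3603>1.39305.
\]
Together with Appendix~\ref{app:dim}, this gives Theorem~\ref{thm:main}.

\section{The Reach of One Center}\label{sec:center}
We prove Lemma~\ref{lem:center} first for one line, then for a product of lines, and then in general.

\begin{claim}\label{cl:line}
If $T\subseteq\Sigma$ has $q$ elements and $\mu\in\mathbb{R}^\Sigma$, then $\sum_{a\in T}W(\|b_a-\mu\|^2)\le5/6$.
\end{claim}
\begin{proof}
By projecting, we may assume that $\mu$ is a probability vector on $T$. Put $Q:=\|\mu\|^2$ and $\delta_a:=\|b_a-\mu\|^2=1+Q-2\mu(a)$. The numbers $\xi_a:=\delta_a-1+q\kappa$ have mean $Q+q\kappa-2/q$, and the numbers $\xi_a^2+4\kappa$ have mean $(Q+q\kappa)^2$. By Cauchy--Schwarz,
\[
\sum_{a\in T}h(\delta_a)\le\frac q2\Big((Q+q\kappa)-\Big(Q+q\kappa-\frac2q\Big)\Big)=1.
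\]
If all $\delta_a\le\theta$, then $\sum_aW(\delta_a)\le1-12/72=5/6$, as required.

Otherwise $\delta_{a'}>\theta$ for some $a'$, and so $Q>5/6$. Let the largest entry of $\mu$ be $\mu(a^*)=1-s$. From $Q\le1-s$ and $Q\le(1-s)^2+s^2$ we get $s<1/10$. For $a\ne a^*$ we have the two bounds
\[
\theta-\delta_a<\delta_{a'}-\delta_a\le2\mu(a)
\qquad\text{and}\qquad
\theta-\delta_a\le2\mu(a)+2s-\tfrac16,
\]
the second because $Q\ge1-2s$. Hence $\sum_{a\ne a^*}\max\{\theta-\delta_a,0\}$ is at most $2s$ if $s\ge1/12$, and at most $\max\{4s-\frac16,0\}$ if $s\le1/12$. In both cases it is at most $24s^2$.

The first bound also gives $\delta_a>1.6$ for $a\ne a^*$. For $\delta\ge1.6$ we have $\xi>0.76$ and $h\le\kappa/\xi$, so $\omega\le\kappa/\xi^2<1/40$. Therefore $\sum_{a\ne a^*}W(\delta_a)\le0.6s^2$. On the other hand, $\delta_{a^*}\ge s^2$, and on $[0,\frac1{100}]$ we have $h>0.8$ and $\omega>0.9$. So $W(\delta_{a^*})\le5/6-0.9s^2$, and the claim follows.
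\end{proof}

\begin{claim}\label{cl:mult}
For all $x,y\ge0$, $W(x+y)W(0)\le W(x)W(y)$.
\end{claim}
\begin{proof}
We may assume that $y\le x$ and $x+y<\theta$, so $y<11/12$. With $f:=\omega/W$ on $[0,\theta)$, we have to show that $\int_x^{x+y}f\ge\int_0^yf$. In terms of $h$,
\[
1/f=(h-\tfrac1{72})(1+\kappa/h^2).
\]
This is increasing in $h$ for $h\ge\sqrt\kappa$. For $h\le\sqrt\kappa$ it is at most $\sqrt\kappa-\frac1{72}+18\kappa<\frac4{11}$, since $(h-\frac1{72})/h^2\le18$. Also $f(0)<11/4$. So there is an $x_0$ such that $f$ increases to $11/4$ on $[0,x_0]$, and $f\ge11/4$ on $[x_0,\theta)$.

If $y\le x_0$, then $f(x+s)\ge f(s)$ for all $s\in[0,y]$, and we are done. If $y>x_0$, we use $W(0)/W(\frac{11}{12})=12$ and $\ln12<\frac{11}4\cdot\frac{11}{12}$ to get
\[
\int_0^yf=\ln12-\int_y^{11/12}f\le\frac{11}4y\le\int_x^{x+y}f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
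Let $z=(\mu_1,\dots,\mu_R)$. Write $\delta_i(a):=\|b_a-\mu_i\|^2$ and $\delta(y):=\sum_i\delta_i(y_i)=\|b_y-z\|^2$. Let $T_i$ consist of $q$ symbols of largest mass under $\mu_i$, and let $T:=T_1\times\dots\times T_R$. By Claims~\ref{cl:mult} and~\ref{cl:line},
\[
\sum_{y\in T}W(\delta(y))\le W(0)\prod_{i=1}^R\sum_{a\in T_i}\frac{W(\delta_i(a))}{W(0)}\le\frac56.
\]
It remains to charge the contribution of $V\setminus T$ to the words of $T\setminus V$.

A symbol $a\notin T_i$ of mass $\beta$ has $\delta_i(a)\ge1-2\beta+(q+1)\beta^2\ge q/(q+1)>\theta/2$. So a word $y\in V\setminus T$ with $W(\delta(y))>0$ has $y_i\notin T_i$ for exactly one $i$. The line through $y$ in direction $i$ contains $q$ words of $T$ and at most $q$ words of $V$. On each such line we can therefore assign these words $y$ to distinct words of $T\setminus V$.

Fix $u\in T\setminus V$ and put $\delta:=\delta(u)$. At most one word is assigned to $u$ from each direction. Say that $y^1,\dots,y^m$ are assigned to $u$, from directions $1,\dots,m$. We have $\delta\le\delta(y^i)<\theta$ for each $i$, and we claim that $\sum_iW(\delta(y^i))\le W(\delta)$. This is clear for $m\le1$, so let $m\ge2$. Put $s_i:=1-\mu_i(u_i)$ and $\beta_i:=\mu_i(y^i_i)$. Then
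\[
\delta(y^i)=\delta+2-2(s_i+\beta_i)
\qquad\text{and}\qquad
\delta_i(u_i)\ge s_i^2+q\beta_i^2\ge\frac{(s_i+\beta_i)^2}{1+1/q}.
\]
Using $\theta=2-2/q$, Cauchy--Schwarz and the AM--GM inequality, we obtain
\begin{align*}
\sum_{i=1}^m(\theta-\delta(y^i))
&\le-m\Big(\delta+\frac2q\Big)+2\sqrt{m\Big(1+\frac1q\Big)\delta}\\
&\le-m\Big(\delta+\frac2q\Big)+(m-1)\delta+\frac m{m-1}\Big(1+\frac1q\Big)\le\theta-\delta.
\end{align*}
As $W$ is convex and $W(\theta)=0$, we have $W(\delta(y^i))\le\frac{\theta-\delta(y^i)}{\theta-\delta}W(\delta)$. Summing over $i$ finishes the proof.
\end{proof}

\section{Hard Hypergraphs on Words}\label{sec:hyper}
This section proves Theorem~\ref{thm:hyper}. We move the game onto a set of words, compose it with a long code test, and sample the vertices so that lines and subcubes become sparse. Fix $L$ and a small rational $\eps$. It suffices to prove the theorem with errors $O(\eps)$, where the hidden constant is absolute.

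\subsection{Games on Words}
A \emph{cell game} over $\Gamma$ consists of a set $X\subseteq\Sigma^r$ and, for each direction $l$, a partition of $X$ into \emph{cells}. Each of these cells $P$ is contained in a line in direction $l$ and comes with a function $\varphi_P:P\to\Gamma$. A \emph{random cell} is the cell of a uniform word of $X$ in a uniform direction. A labeling $\sigma:X\to\Gamma$ \emph{satisfies} $P$ if $\sigma+\varphi_P$ is constant on $P$. The \emph{agreement} of $\sigma$ is the probability that $\sigma+\varphi_P$ takes the same value at two independent uniform words of a random cell $P$.

\begin{lemma}\label{lem:cells}
For all $\eps,\gamma\in(0,1)$ and $L,N\ge2$ there are $r$, $m$ and $\Gamma$ with the following property. Consider cell games $X\subseteq\Sigma^r$ over $\Gamma$ in which every cell has at least $N$ words and every $L$-subcube contains at most $m$ words of $X$. For such games, the following two cases are NP-hard to tell apart.
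\begin{itemize}
\item \textup{(Yes)} Some labeling satisfies a random cell with probability at least $1-\eps$.
\item \textup{(No)} Every labeling has agreement at most $\gamma$.
\end{itemize}
\end{lemma}

The idea is to store the name of a vertex in $L+1$ coordinates, so that changing $L$ of them cannot take us far. We use separate copies of the game for all tuples of $L+1$ coordinates. Then any $L+1$ directions together can move some copies along an edge.

\begin{proof}
Put $K:=L+1$ and $\gamma_0:=\gamma^K/3$. Let $H$ be a game from Theorem~\ref{thm:ug} with soundness $\gamma_0$ and degree bound $\Delta$. We choose $\eta$ last. Fix integers $r\ge K^2/\gamma_0$ and $T\ge C/\gamma_0^2$, where $C:=(K+1)(\Delta+1)^{K+1}$.

\emph{Construction.} Form a graph $H'$ by replacing each adjacent pair $u,v$ of $H$, with $u$ on the left, by a single path of $K$ edges from $u$ to $v$. Give the $i$th edge of the path color $i$. Name the vertex reached after $i$ steps by the string $v^iu^{K-i}$. Distinct vertices get distinct names, and an edge of color $i$ changes only the $i$th letter. An \emph{$i$-component} is a component of the spanning subgraph of color $i$. It is a star with at most $\Delta+1$ vertices, possibly a single vertex. Let $\varphi_1$ take the value $c_{uv}$ at the vertex $vu^{K-1}$ and the value $0$ at all vertices not of this form. Let $\varphi_i:=0$ for $i\ge2$.

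For every tuple of $K$ distinct elements of $[r]$, take $T$ copies of $H'$. Let $J$ be the set of all copies, and let $(\iota_j(1),\dots,\iota_j(K))$ be the tuple of copy $j$. Define
\[
X:=V(H')^J\times[N]^r.
\]
We write $y\in X$ as a word of length $r$. Its $l$th symbol lists the $l$th entry of the $[N]^r$ part and, for all $j,i$ with $\iota_j(i)=l$, the $i$th letter of the vertex $y(j)$ held by copy $j$. This word determines $y$. The cell $P$ of $y$ in direction $l$ is obtained by letting the $l$th entry range over $[N]$ and, whenever $\iota_j(i)=l$, letting $y(j)$ range over its $i$-component. Only the $l$th symbol varies in $P$, and $|P|\ge N$. Set
\[
\varphi_P(y):=\sum_{j,i\,:\,\iota_j(i)=l}\varphi_i(y(j)).
\]
Since $|J|$ is a constant, the game has polynomial size. An $L$-subcube fixes at least one letter in every copy, which leaves at most $\Delta(K+1)$ choices for the vertex of that copy. So we can take $m:=N^r(\Delta(K+1))^{|J|}$.

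\emph{Yes case.} Let $\sigma$ satisfy a $1-\eta$ fraction of the edges of $H$. Give the inner vertices of the path from $u$ to $v$ the label $\sigma(v)$, and label $y\in X$ by $\sum_j\sigma(y(j))$. The cells of $y$ are satisfied unless some $y(j)$ lies in the $1$-component of a left vertex that has a violated edge. As $|V(H')|\ge|E(H)|/\Delta$, this has probability at most $|J|\Delta(\Delta+1)\eta$. Neither $J$ nor $\Delta$ depends on $\eta$, so we can choose $\eta$ to make this at most $\eps$.

\emph{No case.} Fix $\sigma:X\to\Gamma$ with agreement $\alpha$. Equip the real functions on $X\times\Gamma$ with the inner product $\langle f,g\rangle=\E_y\sum_\ell f(y,\ell)g(y,\ell)$. If $P$ denotes the cell of $y$ in direction $l$, then
\[
\Pi_lf(y,\ell):=\E_{y'\in P}f\big(y',\ell+\varphi_P(y)+\varphi_P(y')\big)
\]
defines an orthogonal projection, since it averages over the classes of a partition of $X\times\Gamma$. So $A:=\E_l\Pi_l$ is positive semidefinite. The indicator $f$ of $\{(y,\sigma(y)):y\in X\}$ is a unit vector with $\langle f,Af\rangle=\alpha$. Jensen's inequality gives $\alpha^K\le\langle f,A^Kf\rangle$.

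The right side is the probability of an event $\mathcal{E}$ for the following walk. Start at a uniform $y^0\in X$. For $i=1,\dots,K$, pick a uniform direction $l_i$ and move to a uniform word $y^i$ in the cell $P_i$ of $y^{i-1}$ in that direction. The event $\mathcal{E}$ is
\[
\sigma(y^0)+\sigma(y^K)=\sum_{i=1}^K\big(\varphi_{P_i}(y^{i-1})+\varphi_{P_i}(y^i)\big).
\]
The directions are distinct except with probability $K^2/r\le\gamma_0$. Condition on distinct $l_1,\dots,l_K$. The copies and the $[N]^r$ part now move independently, and the sum above splits into one term per copy.

Let $j$ be one of the $T$ copies with tuple $(l_1,\dots,l_K)$. Say that it \emph{crosses} $uv$ if it starts at $u$ and follows the path to $v$. This has probability $\pi_{uv}\ge|V(H')|^{-1}(\Delta+1)^{-K}$. Let $p_{uv}$ be the fraction of the edges of $H$ that join $u$ and $v$. Put $Y_j:=p_{uv}/\pi_{uv}$ if copy $j$ crosses $uv$, and $Y_j:=0$ if it crosses no pair. Then $\E Y_j=1$. Also $Y_j\le C$, because $p_{uv}\le\Delta/|E(H)|$ and $|V(H')|\le(K+1)|E(H)|$.

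Fix the whole walk outside copy $j$. If copy $j$ crosses $uv$, then $\sigma(y^0)$ depends only on $u$, $\sigma(y^K)$ depends only on $v$, and the sum in $\mathcal{E}$ is $c_{uv}$ plus a constant. So $\mathcal{E}$ says that a certain labeling of $H$ satisfies $uv$. It follows that $\E[1_{\mathcal{E}}Y_j]\le\gamma_0$. The average $\bar Y$ of these $T$ independent variables has variance at most $C/T\le\gamma_0^2$. Hence, still given the directions,
\[
\Pr[\mathcal{E}]\le\E[1_{\mathcal{E}}\bar Y]+\E|\bar Y-1|\le2\gamma_0.
\]
Altogether $\alpha^K\le3\gamma_0=\gamma^K$.
\end{proof}

We will use the power $X^t\subseteq\Sigma^{rt}$ for a large constant $t$. A cell of $X^t$ fixes $t-1$ factors and is a cell of $X$ in the remaining one, with the same function $\varphi_P$. Both cases of Lemma~\ref{lem:cells} carry over to $X^t$ with the same $\eps$ and $\gamma$. For the Yes case, add up the labels of the factors. For the No case, fix all factors except the one in which the cell varies. Regardless of $t$, a line contains at most $m$ words of $X^t$, and an $L$-subcube contains at most $m^L$.

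\subsection{The Long Code Test}
For uniform $\alpha,\beta\in\mathbb{F}_{11}$, the $q=12$ entries of
\[
(\alpha,\ \alpha+\beta,\ \dots,\ \alpha+10\beta,\ \beta)
\]
are uniform and pairwise independent, and at least one of them is $0$. Let $\mathcal{D}$ be the distribution that outputs this vector with probability $1-\eps$ and a uniform vector of $\mathbb{F}_{11}^q$ otherwise. It is pairwise independent, with uniform marginals and full support, so the following theorem applies to it.

\begin{theorem}[\cite{M10}, as stated in {\cite[Theorem 2.5]{AM09}}]\label{thm:inv}
There are $\tau>0$ and $d_0$, depending only on $\eps$, such that the following holds for every finite set $\Gamma$. Let $x_1,\dots,x_q\in\mathbb{F}_{11}^\Gamma$ be random, with the vectors $(x_1(\ell),\dots,x_q(\ell))$, $\ell\in\Gamma$, drawn independently from $\mathcal{D}$. Let $f_1,\dots,f_q:\mathbb{F}_{11}^\Gamma\to[0,1]$ be such that, for every $\ell$, at most two of them have low-degree influence $\mathrm{Inf}_\ell^{\le d_0}(f_i)\ge\tau$. Then $|\E\prod_if_i(x_i)-\prod_i\E f_i|\le\eps$.
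\end{theorem}

We also use the standard bound $\sum_\ell\mathrm{Inf}_\ell^{\le d_0}(f)\le d_0$ for $f$ with values in $[0,1]$.

Apply Lemma~\ref{lem:cells} with $\gamma\le\eps\tau^2/(qd_0)^2$ and $N\ge q^2/\eps$. Let $\Omega:=\mathbb{F}_{11}^\Gamma$ and $V_0:=X^t\times\Omega$. We call $y$ the \emph{word} of the vertex $(y,o)$. A \emph{random edge} $\{(y_1,o_1),\dots,(y_q,o_q)\}$ on $V_0$ is drawn as follows. Pick a random cell $P$ of $X^t$ and a uniform tuple $y_1,\dots,y_q$ of distinct words of $P$. Draw $x_1,\dots,x_q$ as in Theorem~\ref{thm:inv}, and set
\[
o_i(\ell):=x_i(\ell+\varphi_P(y_i)).
\]
Given the direction of the edge, each $(y_i,o_i)$ is uniform in $V_0$. For $g:V_0\to\mathbb{R}$, let $F(g):=\E_e\prod_{v\in e}g(v)$.

\begin{lemma}\label{lem:test}
In the Yes case, some $S_0\subseteq V_0$ of size $|V_0|/11$ meets a random edge with probability at least $1-2\eps$. In the No case, $F(g)\ge(\E g)^q-3\eps$ for all $g:V_0\to[0,1]$.
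\end{lemma}
\begin{proof}
In the Yes case, take $S_0:=\{(y,o):o(\sigma(y))=0\}$ for the good labeling $\sigma$. If $\sigma+\varphi_P$ has the constant value $\ell$ on $P$, then $o_i(\sigma(y_i))=x_i(\ell)$ for all $i$. One of these is $0$ with probability at least $1-\eps$.

In the No case, draw $y_1,\dots,y_q$ independently from $P$ instead. This changes $F(g)$ by at most $q^2/N\le\eps$. Let $\mathcal{L}_y$ be the set of $\ell$ with $\mathrm{Inf}^{\le d_0}_\ell(g(y,\cdot))\ge\tau$, so $|\mathcal{L}_y|\le d_0/\tau$. Label each $y$ by a random element of $\mathcal{L}_y$, or arbitrarily if it is empty. The expected agreement is at most $\gamma$. Hence the sets $\mathcal{L}_{y_i}+\varphi_P(y_i)$ are pairwise disjoint except with probability $q^2(d_0/\tau)^2\gamma\le\eps$. When they are disjoint, Theorem~\ref{thm:inv} applies to the functions $x_i\mapsto g(y_i,o_i)$. With Jensen's inequality we get
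\[
F(g)\ge\E_P\Big(\E_{y\in P,\,o}g(y,o)\Big)^q-3\eps\ge(\E g)^q-3\eps.\qedhere
\]
\end{proof}

\subsection{Sampling}
None of the constants so far depends on $t$. We now keep each vertex with a small constant probability $p$, a power of $1/2$, and set
\[
t:=\lceil p^{1/2-q}\rceil.
\]
Then $tp^{q-1}$ is large and $tp^q$ is small. So a typical surviving vertex lies in many surviving edges, but on no line with $q+1$ survivors. Below, $o(1)$ refers to $p\to0$ and is uniform in the size of the input.

We only need the choices to be $m^t|\Omega|$-wise independent. Evaluating a random polynomial of constant degree over a binary field achieves this with a set $\mathcal{S}$ of polynomially many equally likely seeds~\cite{ABI86}. For a given seed, let $\nu(v):=1/p$ if $v$ is kept and $\nu(v):=0$ otherwise.

To make the reduction deterministic, we take the disjoint union of the samples over all seeds. Let $V_1$ be the set of pairs $(s,v)$ such that seed $s$ keeps $v$, so that $|V_1|=p|\mathcal{S}||V_0|$. If $s$ keeps all vertices of $e$, then $\{s\}\times e$ is an edge on $V_1$ of weight $\Pr[e]\,p^{-q}/|\mathcal{S}|$. The weights of all copies of $e$ add up to $\Pr[e]$. They have a common denominator that is a constant multiple of $|X|^t|\mathcal{S}|$.

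Draw a random edge $e$ on $V_0$ and a uniform vertex of it. Define
\[
D_lg(v):=\E\Big[\prod_{u\in e\setminus\{v\}}g(u)\ \Big|\ \text{the vertex is $v$, and $e$ has direction $l$}\Big],
\qquad Dg:=\E_lD_lg.
\]
Then $F(g)=\E_v[g\cdot Dg]$, and the derivative of $F$ at $g$ in the direction $g'$ is $q\E_v[g'\cdot Dg]$. The value $D_lg(v)$ only involves vertices whose word lies in the cell of the word of $v$ in direction $l$ and differs from it. In particular, different directions involve disjoint sets of vertices.

\begin{lemma}\label{lem:sample}
In the No case, if $p$ is small enough, then for every $U\subseteq V_1$ the edges inside $U$ have total weight at least $(|U|/|V_1|)^q-O(\eps)$.
\end{lemma}
\begin{proof}
Put $\alpha:=|U|/|V_1|$, $\lambda:=\alpha^{q-1}$ and $\psi(a):=\max\{\lambda-a,0\}$. On $[0,\infty)$, the function $\psi$ is $1$-Lipschitz with values in $[0,1]$. For each seed let
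\[
Z:=\max_{0\le g\le\nu+1}\ \E_v\big[(\nu(v)-1)\,\psi(Dg(v))\big].
\]

\begin{claim}\label{cl:Z}
The average of $Z$ over the seeds is at most $\eps+o(1)$, uniformly in $\lambda$.
\end{claim}
\begin{proof}
For each seed, let $g$ attain the maximum. Put $M:=p^{-1-1/(4q)}$, which exceeds $\nu+1$ for small $p$. Independently for all $u\in V_0$, set $\hat g(u):=M$ with probability $g(u)/M$, and $\hat g(u):=0$ otherwise.

Pick a uniform $v\in V_0$ and, for each factor $i$ of $X^t$, a uniform direction $l_i$ among the $r$ directions of that factor. Let $P_i\subseteq X$ be the cell in direction $l_i$ of the $i$th factor of the word of $v$. Put
\[
B:=P_1\times\dots\times P_t\times\Omega,\qquad D_B:=\frac1t\sum_{i=1}^tD_{l_i}.
\]
We regard the directions as part of $B$. Then $B$ is independent of the seed, $v$ is uniform in $B$ given $B$, and $2^t\le|B|\le m^t|\Omega|$. The restriction of $D_B\hat g$ to $B$ depends only on the restriction of $\hat g$ to $B$.

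Given the seed and $v$, the $t$ variables $D_{l_i}\hat g(v)$ are independent and lie in $[0,M^{q-1}]$, and their average has mean $Dg(v)$. Since $M^{q-1}/t\le p^{1/4}$ and $D(\nu+1)\ge\max\{1,Dg\}$,
\[
\E|D_B\hat g(v)-Dg(v)|\le\sqrt{M^{q-1}Dg(v)/t}\le p^{1/8}D(\nu+1)(v).
\]
Moreover, $|\nu-1|\le\nu+1$, and the average of $F(\nu+1)$ over the seeds is $2^q$. Therefore
\[
\E Z\le\E Z_B+2^qp^{1/8},\qquad\text{where }Z_B:=\E_{v\in B}\big[(\nu(v)-1)\,\psi(D_B\hat g(v))\big].
\]

The expected fraction of $B$ on which $\hat g\ne0$ is at most $2/M$. By Markov's inequality, this fraction is at most $\rho:=p^{1+1/(8q)}$ with probability $1-o(1)$. For a fixed $B$, the number of functions $B\to\{0,M\}$ that are this sparse is at most $(e/\rho)^{\rho|B|}=\exp(o(p|B|))$. Fix one of them in place of $\hat g$. The values of $\nu$ on $B$ are fully independent, so by Bernstein's inequality the corresponding average exceeds $\eps$ with probability at most $\exp(-\eps^2p|B|/3)$. As $p|B|\ge p2^t\to\infty$, a union bound gives $\Pr[Z_B>\eps]=o(1)$.

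Finally, $Z_B\le\E_{v\in B}\nu(v)$, and the right side has second moment at most $1+1/(p|B|)\le2$. By Cauchy--Schwarz, $\E Z_B\le\eps+\sqrt{2\Pr[Z_B>\eps]}=\eps+o(1)$.
\end{proof}

Let $\Psi(g):=F(g)-q\lambda\E g$. By Lemma~\ref{lem:test} and the convexity of $a\mapsto a^q$,
\begin{equation}\label{eq:psi}
\Psi(g)\ge-(q-1)\alpha^q-3\eps\qquad\text{for all }g:V_0\to[0,1].
\end{equation}
Fix a seed $s$, and let $g_0(v):=\nu(v)$ if $(s,v)\in U$ and $g_0(v):=0$ otherwise. We turn $g_0$ into a function with values in $[0,1]$ by $n$ small greedy steps, in the manner of Frank and Wolfe~\cite{FW56}:
\[
g_{j+1}:=g_j+\frac{\chi_j-g_0}n,\qquad\text{where $\chi_j$ is the indicator of }\{v:Dg_j(v)<\lambda\}.
\]
Then $0\le g_j\le\nu+1$ for $j\le n$, and $0\le g_n\le1$. The derivative of $\Psi$ at $g_j$ in the direction $\chi_j-g_0$ is
\[
q\E_v\big[(Dg_j-\lambda)(\chi_j-g_0)\big]\le q\E_v\big[(\nu-1)\,\psi(Dg_j)\big]\le qZ,
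\]
because $0\le g_0\le\nu$. The second-order errors of all steps together tend to $0$ as $n\to\infty$. Applying~\eqref{eq:psi} to $g_n$ and taking the limit, we get
\[
\Psi(g_0)\ge-(q-1)\alpha^q-3\eps-qZ.
\]
Now average over the seeds. The average of $\E g_0$ is $\alpha$, and the average of $F(g_0)$ is the weight of the edges inside $U$. By Claim~\ref{cl:Z}, this weight is at least $\alpha^q-(q+3)\eps-o(1)$.
\end{proof}

\subsection{Removing Crowded Vertices}
\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
Call a vertex $(s,(y,o))\in V_1$ \emph{crowded} if, among the vertices kept by $s$,
\begin{enumerate}
\item[(i)] another one has the word $y$, or
\item[(ii)] more than $q$ have their words on one line through $y$, or
\item[(iii)] more than $(q-\frac12)L+q$ have their words in one $L$-subcube through $y$.
\end{enumerate}
Condition on a random seed keeping a given edge $e$, and let $v\in e$. Event~(i) has probability at most $|\Omega|p$. Event~(ii) needs one further vertex on the line of $e$, or $q$ further vertices on another line. Event~(iii) needs $(q-\frac12)L+1$ vertices outside $e$. So $v$ is crowded with probability at most
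\[
|\Omega|p+m|\Omega|p+rt\,(m|\Omega|p)^q+(rt)^L\big(m^L|\Omega|p\big)^{(q-1/2)L+1}=o(1),
\]
by the choice of $t$. Thus the edges with a crowded vertex have total weight $o(1)$.

Let $V$ be the set of vertices that are not crowded, and let $E$ be the set of edges inside $V$, with their weights. Identify $(s,(y,o))$ with the word $y$ followed by $L+1$ repetitions of the symbol $s$, so that $R=rt+L+1$. By~(i), these words are distinct. Each edge lies on a line. An $L$-subcube meets the words of at most one seed, so (a) and~(b) follow from (ii) and~(iii). For~(c), note that a uniform vertex of a random edge and the direction of that edge are independent and uniform. This gives $\Pr[e]\le q/(rt|V_0|)$, and so every weight is at most $qp^{1-q}/(t|V_1|)\le q\sqrt p/|V|$. All parameters are constants, and the construction takes deterministic polynomial time.

We next compare sizes of vertex sets with weights. Pick an edge on $V_1$ according to its weight, and a uniform vertex of it. We obtain $(s,v)$ with probability $D\nu(v)/|V_1|$, where $\nu$ belongs to the seed $s$. For a random seed that keeps $v$, the variables $D_l\nu(v)$ are pairwise independent, have mean $1$, and lie in $[0,p^{1-q}]$. So $D\nu(v)$ has variance at most $p^{1-q}/t\le\sqrt p$. Consequently, every $A\subseteq V_1$ satisfies
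\begin{equation}\label{eq:deg}
|A|/|V_1|\le(\text{total weight of the edges meeting }A)+p^{1/4}.
\end{equation}
Applied to the crowded vertices, this shows that $|V|=(1-o(1))|V_1|$. The No case now follows from Lemma~\ref{lem:sample}, because all edges inside a set $U\subseteq V$ belong to $E$.

In the Yes case, let $S_1:=\{(s,v)\in V_1:v\in S_0\}$ with $S_0$ from Lemma~\ref{lem:test}. Then $|S_1|=|V_1|/11$, and the edges disjoint from $S_1$ have total weight at most $2\eps$. Let $A$ be the set of vertices of $V$ that lie in no edge of $E$ meeting $S_1$. An edge that meets $A$ is disjoint from $S_1$ or has a crowded vertex. So $|A|\le(2\eps+o(1))|V_1|$ by~\eqref{eq:deg}. The set $S:=(S_1\cap V)\cup A$ has size at most $(\frac1{11}+O(\eps))|V|$. Every vertex of $V\setminus S$ shares an edge, and hence a line, with a vertex of $S$.
\end{proof}

\appendix

\section{Remark on Theorem~\ref{thm:ug}}\label{app:degree}
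Theorem~1.1 of~\cite{O26} gives, for all fixed $\eta,\gamma\in(0,1/2)$, an integer $s$ and a deterministic polynomial-time reduction from 3SAT to translation games over $\mathbb{F}_2^s$ on simple bipartite graphs. Satisfiable formulas yield value at least $1-\eta$, and unsatisfiable ones yield value at most $\gamma$. The degree bound comes from the degree reduction of~\cite{MR10,DH13}. We recall it to show that $\Delta$ does not depend on $\eta$.

For every $\zeta>0$ there is a $\Delta_0$ such that, for every $n$, one can construct in polynomial time a $\Delta_0$-regular multigraph on $[n]$, with loops allowed, whose nontrivial normalized eigenvalues are at most $\zeta$ in absolute value. Replace a right vertex $v$ with edges $u_1v,\dots,u_nv$ by copies $v_1,\dots,v_n$. For each $i$ and each neighbor $j$ of $i$ in the multigraph, add an edge $u_iv_j$ with constant $c_{u_iv}$. The value does not decrease.

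Conversely, fix a labeling of the new game. Let $\alpha_\ell$ be the fraction of $i$ with $\sigma(u_i)+c_{u_iv}=\ell$, and let $\beta_\ell$ be the fraction of $j$ with $\sigma(v_j)=\ell$. By the expander mixing lemma, the fraction of satisfied edges at the copies of $v$ is at most
\[
\sum_\ell\Big(\alpha_\ell\beta_\ell+\zeta\sqrt{\alpha_\ell\beta_\ell}\Big)\le\max_\ell\alpha_\ell+\zeta.
\]
So the value grows by at most $\zeta$. Repeating the step on the left side gives maximum degree $\Delta_0^2$. Parallel edges descend from the same original edge, so they have the same constant. Start with soundness $\gamma/3$ and take $\zeta=\gamma/3$.

\section{Remark on Weights and Dimension}\label{app:dim}
Let $\zeta>0$ be a small constant. Multiply the weights by a polynomially bounded common denominator and replace each $x_e$ by that many copies. We may assume that the number $n$ of points is at least $|\Sigma|$.

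For some perfect square $d'=O(\zeta^{-2}\log|\Sigma|)$ there are unit vectors $b'_a\in\{\pm1/\sqrt{d'}\}^{d'}$, $a\in\Sigma$, with $|\langle b'_a,b'_{a'}\rangle|\le\zeta$ for $a\ne a'$. Indeed, by Hoeffding's inequality they can be chosen greedily among the $2^{d'}=|\Sigma|^{O(1)}$ candidates. Replace $b_a$ by $b'_a$ in each of the $R$ blocks. A difference $x_e-x_{e'}$ has at most $2q$ nonzero entries per block, so its squared length changes by a factor within $1\pm2q\zeta$. The optimal cost of a cluster $C$ is $\frac1{2|C|}\sum_{x,x'\in C}\|x-x'\|^2$, so the optimum changes by such a factor as well. One more coordinate, with distinct values in $[0,\zeta]$, makes the points distinct and adds at most $\zeta^2$ per point. The dimension is now $Rd'+1=O(\log n)$, and for small $\zeta$ the ratio stays above $1.393$.

For a formula of size $N$, the instance has dimension $O(\log N)$ and $k\le N^{O(1)}$. We can duplicate the points until there are about $n=2^{\sqrt N}$ of them. Hence, under the Exponential Time Hypothesis, no polynomial-time algorithm achieves the factor $1.393$ even when $d=O(\log\log n)$ and $k\le(\log n)^{O(1)}$.

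\section{Remark on Lemma~\ref{lem:sound}}\label{app:int}
We bound $I=\int_0^\theta\omega^{12/11}$. Since $\omega=-h'$, taking $h$ as the variable gives
\[
I=\int_{1/72}^{61/72}\phi(h)\,dh,\qquad\text{where }\phi(h):=(1+\kappa/h^2)^{-1/11}.
\]
Integrating by parts and substituting $x=h^2/(h^2+\kappa)$ yields a Beta integral. With $\Gamma$ now denoting Euler's function,
\[
\int_0^\infty(1-\phi)=\frac{\sqrt\kappa}{11}\int_0^1x^{1/11-1/2}(1-x)^{-1/2}\,dx
=\sqrt{\pi\kappa}\,\frac{\Gamma(13/22)}{\Gamma(1/11)}>0.03028,
\]
because $\sqrt{\pi\kappa}>0.210619$, $\Gamma(13/22)>1.51042$ and $\Gamma(1/11)<10.5059$. For $h\le1/72$ we have $\phi(h)\ge(72h)^{2/11}\phi(1/72)$, and $\phi(1/72)=74.2^{-1/11}>0.67602$. For all $h$ we have $1-\phi(h)\le\kappa/(11h^2)$. Hence
\[
\int_0^{1/72}(1-\phi)\le\frac{1-\frac{11}{13}\cdot0.67602}{72}<0.005945,
\qquad
\int_{61/72}^\infty(1-\phi)\le\frac1{660}<0.001516.
\]
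Altogether, $I<\frac56-0.03028+0.005945+0.001516<0.81052$.

\end{document}
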